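\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Hop}{\mathbb{H}}
\newcommand{\Sop}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\bom}{\bar\omega}
\newcommand{\tO}{\widetilde O}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}

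\title{Learning with max pooling in kernel methods:\\ invariance without statistical gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of convolutional kernels credits pooling over $\omega$ positions with a factor $\omega$ in sample complexity. That theory concerns average pooling. We show that for max pooling the gain disappears. We work with $d$ pixels uniform on the hypercube and overlapping patches of large size $q$, and study the neural tangent kernels of networks that either end with one wide max pooling layer or stack many narrow ones. For every target function and every polynomial sample size, kernel ridge regression with these kernels agrees with a population estimator carrying a large self-induced ridge. Consequently, fitting any $N$-dimensional space of functions takes $\omega N$ samples up to logarithms. For one layer we compute the learning curve of translation-invariant local polynomials exactly. Degree $\ell$ is fitted at $n\asymp dq^{\ell-1}/(\log\omega)^{\ell-1}$, against $dq^{\ell-1}/\omega$ with average pooling and $dq^{\ell-1}$ with no pooling. This includes global max pooling, whose kernel is exactly invariant. The loss comes from the sensitivity of the location of a Gaussian maximum to perturbations, and a correction to the diagonal of the kernel matrix removes it.
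\end{abstract}

\tableofcontents

\section{Introduction}

Pooling is the operation by which a convolutional network becomes insensitive to translations. Its statistical value is best understood in the infinite-width limit, where training reduces to regression with the neural tangent kernel \cite{JGH18}. There, averaging over a group of transformations divides the sample complexity by the size of the group \cite{MMM21,BVB21}. Misiakiewicz and Mei \cite{MM21} developed this principle for a convolutional layer with overlapping patches and average pooling, and left open what happens with max pooling and with several layers.

Max pooling gives a network the same symmetries as average pooling, so one might expect the same gain. Existing methods cannot decide this. They start by writing the kernel as a sum over pairs of patches and diagonalizing it. A max pooling kernel is an expectation involving two correlated Gaussian maxima, and is not such a sum.

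We use the model of \cite{MM21}. An image is a vector $x$ uniform on $\{-1,+1\}^d$, with indices in $\Z_d$, and its patches are $x_{(s)}=(x_s,\dots,x_{s+q-1})$. The pooling windows are $W_k=\{k\Delta+1,\dots,k\Delta+\omega\}$ for $k\in[d/\Delta]$, where the downsampling factor $\Delta$ divides both $\omega$ and $d$. With $P$ filters, the network is
\begin{equation}\tag{CNN-MP}
f(x)=\sqrt{\frac{\Delta}{Pd}}\sum_{i\in[P]}\sum_{k\in[d/\Delta]}a_{ik}\,M_k(x;w_i),
\qquad
M_k(x;w)=\max_{s\in W_k}\mathrm{ReLU}\big(\<w,x_{(s)}\>/\sqrt q\big).
\end{equation}
For standard Gaussian initial weights, its tangent kernel converges as $P\to\infty$ to
\begin{equation}\label{eq:MP}\tag{CK-MP}
H(x,y)=\frac{\Delta}{d}\sum_{k\in[d/\Delta]}\E_w\Big[M_k(x;w)M_k(y;w)+\<\nabla_wM_k(x;w),\nabla_wM_k(y;w)\>\Big].
\end{equation}
The second term measures the correlation between the two patches that a random filter selects from $x$ and from $y$. Global pooling is the case $\omega=d$.

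We observe $n$ independent samples $y_i=f_\star(x_i)+\varepsilon_i$. The errors are independent of the images, centered, and of variance at most a constant $\sigma_\varepsilon^2$. Kernel ridge regression (KRR) with parameter $\lambda\ge0$ returns
\begin{equation}\label{eq:KRR}\tag{KRR}
\hat f_\lambda=\sum_{i\le n}\big[(\mathbf H+\lambda I)^{-1}\mathbf y\big]_i\,H(x_i,\cdot),\qquad \mathbf H=(H(x_i,x_j))_{i,j\le n},
\end{equation}
and its test error is $R(f_\star,\hat f_\lambda)=\|f_\star-\hat f_\lambda\|_{L^2}^2$.

\subsection{Summary of main results}

We let $q\to\infty$, with $d$, $\omega$ and $n$ polynomial in $q$.

\begin{description}
\item[Generalization error at any depth.] For every target, KRR is asymptotically a deterministic shrinkage of the target, with an explicit self-induced ridge (Theorem~\ref{thm:shrink}). This holds for \eqref{eq:MP}, for deep networks that end with a max pooling layer, and for logarithmically many pooling layers of constant size. No ranges of critical sample sizes are excluded.

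\item[The price of max pooling.] With $n$ samples, these kernels fit a space of dimension at most $n/\omega$, up to logarithms (Theorem~\ref{thm:price}). Pooling is meant to divide the dimension of the relevant function class by $\omega$. \emph{Max pooling multiplies the cost of each dimension by the same factor.}

\item[Exact learning curve for one layer.] The invariant polynomials that diagonalize the average pooling kernel are asymptotic eigenfunctions of \eqref{eq:MP}. Their eigenvalues are given by Hermite moments of the maximum of $\omega$ independent Gaussians. This yields the test error, constants included (Theorem~\ref{thm:curve}). \emph{In degree $\ell$, the gain over no pooling is of order $(\log\omega)^{\ell-1}$.} Changing only the diagonal of $\mathbf H$ restores the factor $\omega$, up to an arbitrarily small power of $q$ (Corollary~\ref{cor:fix}).
\end{description}

\begin{table}[t]
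\centering
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Pooling & none & average & global average & \textbf{max} & \textbf{global max}\\
\hline
Sample size & $dq^{\ell-1}$ & $dq^{\ell-1}/\omega$ & $q^{\ell-1}$ & $\dfrac{dq^{\ell-1}}{(\log\omega)^{\ell-1}}$ & $\dfrac{dq^{\ell-1}}{(\log d)^{\ell-1}}$\\[4pt]
\hline
\end{tabular}
\caption{Sample size at which one-layer KRR fits a typical translation-invariant local polynomial of degree $\ell$. The first three entries are from \cite{MM21}, where the second is proved for a modified kernel with disjoint windows. The last two follow from Theorem~\ref{thm:curve}.}
\end{table}

The simplest target already shows the effect. For $f_\star=d^{-1/2}\sum_ix_i$, a multiple of the mean brightness, interpolation with global max pooling has test error $(1+2n/d)^{-2}+o_\P(1)$. The kernel is exactly invariant and the invariant linear functions form a line, yet of order $d$ samples are needed.

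Section~\ref{sec:main} states the results and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendices.

\subsection{Related work}

The closest work is \cite{MM21}, from which we take the data model, the basis of invariant polynomials and the question. Convolutional kernels with one or several layers are also analyzed in \cite{Bie22,FCW21,Xia22,CFW23}. In these papers pooling is linear or absent. Novak et al.\ \cite{NXL19} observe that their Gaussian process limit extends to max pooling, but do not compute the covariance. Other analyses of max pooling concern the separability of pooled features \cite{BPL10} or norm-based upper bounds \cite{BC24}. Outside the kernel regime, \cite{MW26} finds a speed-up from weight sharing equal to the number of positions, again with linear pooling. We know of no previous computation of the test error of a max pooling kernel.

Self-induced regularization was identified in \cite{LR20,GMMM21}, and the shrinkage formula in Theorem~\ref{thm:shrink} has the form introduced in \cite{MMM22}. The general theorems of \cite{MMM22,MS24} have hypotheses on the eigenfunctions, which are not available here. We split the kernel according to degree in the \emph{weights} instead, and then use the classical analysis of ridge regression \cite{CDV07}. Theorem~\ref{thm:price} sums learnability over an orthonormal family, as in \cite{SDKD23}. That an implicit ridge can be so large that a negative ridge helps was noted in \cite{KLS20}.

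The instability of the location of a Gaussian maximum is known as chaos \cite{Cha14}, a form of noise sensitivity \cite{BKS99}. Our Lemma~\ref{lem:der} is a higher-order relative of the normal comparison lemma \cite{LLR83} and of the derivative bounds for Gaussian measures of rectangles used in \cite{FK21}. We need it for covariances that are close to singular. The scalar recursion in Appendix~\ref{app:stack} comes from the study of order and chaos in deep networks \cite{PLR16,XPS20}, where chaos is known to drive the tangent kernel towards a diagonal one.

\section{Main results}\label{sec:main}

We define the multilayer kernels in Section~\ref{sec:arch}, give the results common to all of them in Section~\ref{sec:all}, and specialize to one layer in Section~\ref{sec:one}.

\subsection{Architectures and conventions}\label{sec:arch}

Fix $\delta\in(0,1)$. Throughout, $q\to\infty$ and
\[
2q\le d\le q^{1/\delta},\qquad q^\delta\le\omega\le d,\qquad q^\delta\le n\le q^{1/\delta}.
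\]
We write $a\lesssim b$ or $a=\tO(b)$ if $|a|\le C(\log q)^Cb$. The constants $C,c>0$ may change from line to line, and depend only on quantities that are held fixed. A probability is \emph{negligible} if it is $O(q^{-K})$ for every $K$. The letter $\xi$ denotes a standard Gaussian vector of the appropriate dimension, and
\[
M(z)=\max(0,z_1,\dots,z_\omega).
\]

Multilayer kernels are defined by the usual recursion \cite{ADH19,Yan20}. A layer carries two kernels $\Sigma_{st}(x,y)$ and $\Theta_{st}(x,y)$, indexed by positions $s,t$. In the first layer both equal $\<x_{(s)},y_{(t)}\>/q$. Let $z_s(x)$ be the centered Gaussian process with covariance $\Sigma$. Applying a function $\Psi$ on windows $W_k$ produces
\begin{equation}\label{eq:rec}
\begin{aligned}
\Sigma'_{kk'}(x,y)&=\E\big[\Psi(z_{W_k}(x))\Psi(z_{W_{k'}}(y))\big],\\
\Theta'_{kk'}(x,y)&=\Sigma'_{kk'}(x,y)+\sum_{s\in W_k,\,t\in W_{k'}}\E\big[\partial_s\Psi(z_{W_k}(x))\,\partial_t\Psi(z_{W_{k'}}(y))\big]\Theta_{st}(x,y).
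\end{aligned}
\end{equation}
The gradient of a maximum is shared evenly among ties. A subsequent convolution of size $q'$ replaces the $(k,k')$ entry of each kernel by the average of the entries $(k+a,k'+a)$, $0\le a<q'$. A linear readout gives $H=\avg_k\Theta'_{kk}$. We consider two families, and attach a number $\Lambda\ge1$ to each.

\begin{description}
\item[(W) One wide pooling layer.] First come a fixed number of layers, possibly none, with windows of size one and $\Psi=\sigma$, each followed by a convolution of size at most $q$. The activation $\sigma$ has three bounded continuous derivatives, $\E\sigma(\xi)=0$ and $\E\sigma(\xi)^2=1$. Then comes $\Psi=M$ on the windows of \eqref{eq:MP}, and the readout. Just before pooling, $\Theta_{ss}(x,x)$ is a constant $\vartheta\ge1$, and we set $\Lambda=\vartheta+\Var M(\xi)$. With no preliminary layers this is \eqref{eq:MP}, and $\Lambda=1+o(1)$.

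\item[(S) Stacked narrow pooling layers.] Fix $b\ge2$ and a nondecreasing, nonconstant Lipschitz activation $\sigma$, such as ReLU. Let $\Psi(z)$ be $\max_{s\le b}\sigma(z_s)$, shifted and scaled so that $\E\Psi(\xi)=0$ and $\E\Psi(\xi)^2=1$. Apply it $L$ times on consecutive disjoint windows of size $b$, with arbitrary convolutions in between. The total pooling size is $\omega=b^L$, assumed to divide $d$. We require $\omega\le q^{c_0}$, where $c_0>0$ depends only on $\sigma$ and $b$. The number $A=\E|\nabla\Psi(\xi)|^2$ exceeds $1$, because $\Psi$ is not affine. We divide $H$ by $A^L$ and set $\Lambda=\sum_{l=0}^LA^{-l}$.
\end{description}

Let $\Hop$ be the integral operator of $H$ on $L^2(\{-1,+1\}^d)$. For $\gamma>0$, the shrinkage operator is $\Sop_\gamma=\Hop(\Hop+\gamma)^{-1}$.

\subsection{Generalization error at any depth}\label{sec:all}

The structural fact behind our results is that, apart from a constant feature, almost all of a max pooling kernel acts as a ridge.

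\begin{proposition}[Splitting of the kernel]\label{prop:split}
Let $H$ be of type (W) or (S). There is $c>0$ such that, for every $K$, one can write $H=H_\lo+H_\hi$ with both kernels positive semidefinite, $H_\lo(x,y)=\<\phi(x),\phi(y)\>$, and:
\begin{enumerate}
\item[(i)] $\big\|\,|\phi-\E\phi|^2\,\big\|_{L^p}\lesssim1/\omega$ for every fixed $p$;
\item[(ii)] for independent $x,y$, outside an event of negligible probability,
\[
|H_\hi(x,x)-\Lambda|\le q^{-c},\qquad |H_\hi(x,y)|\le q^{-K}.
\]
\end{enumerate}
Moreover, $\sup_xH(x,x)\le q$ for large $q$.
\end{proposition}

The origin of the factor $1/\omega$ can be seen on the gradient. A maximum passes its gradient to one input, so $\E|\nabla M(\xi)|^2\approx1$, and this sets the diagonal of the kernel. Unrelated images select unrelated inputs, so to first order they interact through the mean gradient, and $|\E\nabla M(\xi)|^2\approx1/\omega$. For average pooling, the ratio of these two quantities does not depend on $\omega$. Proposition~\ref{prop:split} shows that the imbalance persists at every fixed order.

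\begin{theorem}[Test error of KRR with max pooling]\label{thm:shrink}
Let $H$ be of type (W) or (S), and let $\lambda\ge0$. There is an event $\cA$ of probability $1-o(1)$, depending only on $x_1,\dots,x_n$, such that for every $f_\star\in L^2$,
\[
\E\Big[\one_\cA\big\|\hat f_\lambda-\Sop_{(\lambda+\Lambda)/n}f_\star\big\|_{L^2}^2\Big]\le q^{-c}\big(\|f_\star\|_{L^2}^2+\sigma_\varepsilon^2\big).
\]
\end{theorem}

In particular, label noise has a vanishing effect at every polynomial sample size, even when $\lambda=0$. The peaks that inner-product kernels display at critical sample sizes \cite{XHM22} do not occur. The cost is measured by the next theorem.

\begin{theorem}[The price of max pooling]\label{thm:price}
Let $H$ be of type (W) or (S). There is a constant $C$ such that, for all orthonormal $f_1,\dots,f_N\in L^2$ and all $\gamma\ge1/n$,
\[
\frac1N\sum_{a\le N}\<f_a,\Sop_\gamma f_a\>\le\frac{2+(\log q)^C\,n/\omega}{N}+\frac1q .
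\]
Hence, if $N\to\infty$ and $n\le\omega N/(\log q)^{C+1}$, then for any $\lambda\ge0$ the test error of KRR, averaged over the targets $f_1,\dots,f_N$, is $1+o_\P(1)$.
\end{theorem}

Nothing is assumed about the targets, so the loss cannot be avoided by choosing a function class better suited to max pooling. For example, the invariant local polynomials of degree $\ell\ge2$ form a space of dimension $N\asymp q^{\ell-1}$. Global average pooling fits almost all of it with $Nq^{\nu}$ samples, for any small $\nu>0$ \cite{MM21}. A network of type (W) with global max pooling needs $dN$ samples up to logarithms, whatever its depth.

\begin{remark}[Other image distributions]
For type (W), independence of the pixels is used only to verify that patches are nearly orthogonal, and in Step 5 of Appendix~\ref{app:wide}. Consider any law on the hypercube for which distinct patches, of one image or of two independent images, have correlation at most $\eta\le q^{-\delta}$ in absolute value, outside an event of negligible probability. Steps 1--4 of that proof give Proposition~\ref{prop:split} with $1/\omega+\eta$ in place of $1/\omega$. Theorems~\ref{thm:shrink} and \ref{thm:price} follow with the same substitution.
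\end{remark}

\subsection{Exact learning curve for one layer}\label{sec:one}

Let $\cC_\ell$ be the collection of sets $S=\{0=u_1<\dots<u_\ell\}\subseteq\{0,\dots,q-1\}$, and put
\[
r(S)=q-u_\ell,\qquad \psi_S(x)=\frac1{\sqrt d}\sum_{k\in\Z_d}\prod_{a\le\ell}x_{k+u_a}.
\]
Together with the constant, the $\psi_S$ form an orthonormal basis of the invariant local functions $\sum_kg(x_{(k)})$. Their eigenvalues are of order $r(S)/(dq^\ell)$ without pooling, and $\omega$ times larger with average pooling \cite{MM21}. For max pooling, define
\begin{equation}\label{eq:mu}
\alpha_\ell=\E\big[\mathrm{He}_{\ell-1}(M(\xi))\,\one_{M(\xi)>0}\big],\qquad
\mu_S=(\ell+1)\,\alpha_\ell^2\,\frac{r(S)}{d\,q^\ell},
\end{equation}
where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$. Since $M(\xi)/\sqrt{2\log\omega}\to1$ in every $L^p$, we have $\alpha_\ell^2=(1+o(1))(2\log\omega)^{\ell-1}$.

Call $S$ \emph{interior} if $r(S)\ge q^{1-\delta/4}$. In each fixed degree, this excludes a vanishing fraction of the sets.

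\begin{proposition}[Asymptotic eigenfunctions]\label{prop:eig}
Let $H$ be the kernel \eqref{eq:MP} and fix $\ell\ge1$. Uniformly over interior $S\in\cC_\ell$ and $\gamma\ge q^{-2/\delta}$,
\[
\Big\|\Sop_\gamma\psi_S-\frac{\mu_S}{\mu_S+\gamma}\,\psi_S\Big\|_{L^2}\lesssim q^{-\delta/4}.
\]
\end{proposition}

\begin{theorem}[Learning curve of the one-layer kernel]\label{thm:curve}
Let $H$ be the kernel \eqref{eq:MP}. Let $f_\star=\sum_Sc_S\psi_S$, where $S$ ranges over interior sets of bounded size and $\sum_Sc_S^2\le1$. Suppose either that $\sum_S|c_S|\le q^{\delta/5}$, or that the magnitudes $|c_S|$ are arbitrary and the signs are independent and uniform. Then, for any $\lambda\ge0$,
\[
R(f_\star,\hat f_\lambda)=\sum_Sc_S^2\Big(1+\frac{n\mu_S}{\lambda+\Lambda}\Big)^{-2}+o_\P(1).
\]
\end{theorem}

The windows may overlap and may be shorter or longer than the patches. The formula does not involve $\Delta$. For the cubic target $d^{-1/2}\sum_ix_ix_{i+1}x_{i+2}$ used in the simulations of \cite{MM21}, it reads
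\[
R(f_\star,\hat f_0)=\Big(1+\frac{16\,n\log^2\omega}{d\,q^2}\Big)^{-2}+o_\P(1).
\]

Finally, the loss is caused by the self-induced ridge and not by the off-diagonal entries of the kernel.

\begin{corollary}[Recovering the gain]\label{cor:fix}
Fix $\nu>0$ and take $K$ large in Proposition~\ref{prop:split}. In \eqref{eq:KRR}, replace each diagonal entry of $\mathbf H$ by $H_\lo(x_i,x_i)$ and set $\lambda=q^\nu/\omega$. Then Theorems~\ref{thm:shrink} and \ref{thm:curve} hold with $\Lambda$ replaced by $0$. In particular, for \eqref{eq:MP} and $S\in\cC_\ell$ with $r(S)\asymp q$, the target $\psi_S$ is fitted with vanishing error as soon as $n\ge dq^{\ell-1+2\nu}/\omega$.
\end{corollary}

\section{Discussion and Future Work}\label{sec:disc}

Two kernels with the same patches and the same symmetry can differ in sample complexity by the size of the symmetry group, up to logarithms. The gain usually attributed to invariance therefore also requires the pooling operation to be stable under perturbations of its inputs.

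Our results have three main limits. First, Theorem~\ref{thm:shrink} covers all targets, but we evaluate the shrinkage operator only for one layer, and only on sparse or sign-typical invariant polynomials. We have not determined the rest of the spectrum. Second, for stacked layers the total pooling size is restricted to a small power of $q$. Third, everything here concerns the kernel regime. A trained filter may select the same pattern in different images, which a random filter does not do, so our results do not imply that max pooling is harmful once features are learned. Quantifying this difference is a natural next step. Another is to follow the transition from average to max pooling along the family of softmax poolings.

\appendix

\section{Derivatives of the Gaussian maximum}\label{app:der}

\subsection{Notations}

Set $\eta=q^{-1/2}\log q$ and $\bom=\max(\omega,q)$. A point $x\in[-1,1]^d$ is \emph{good} if $|\<x_{(s)},x_{(t)}\>/q-\one_{s=t}|\le2\eta$ for all $s,t$. A pair of good points is good if, in addition, $|\<x_{(s)},y_{(t)}\>|/q\le\eta$ for all $s,t$.

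By the Hanson--Wright and Hoeffding inequalities (see \cite[Lemma 3]{MM21}), the correlation of two distinct patches exceeds $\eta$ in absolute value with probability at most $2e^{-c\log^2q}$. So, outside an event of negligible probability, two independent images form a good pair, and every point obtained from either one by changing boundedly many coordinates is good. All functions of $x$ whose moments we estimate are polynomially bounded, so the exceptional event contributes a negligible amount to these moments.

For a tuple $s=(s_1,\dots,s_r)$ of positions in a window, let $m(s)$ be its number of distinct entries and let $\partial_s=\partial_{s_1}\cdots\partial_{s_r}$. Tuples always have bounded length. Appending a free entry $t$ gives
\begin{equation}\label{eq:sum}
\sum_t\omega^{-m(s,t)}\le(r+1)\,\omega^{-m(s)}.
\end{equation}
Thus $\sum_s\omega^{-m(s)}=O(1)$, and the sum is $O(1/\omega)$ if one entry of $s$ is prescribed.

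We use standard facts on Wiener chaos \cite{Jan97}. In particular, $\|pp'\|_{L^2}\le C\|p\|_{L^2}\|p'\|_{L^2}$ for Gaussian polynomials of bounded degree.

\subsection{The main estimate}

For a nondegenerate Gaussian vector $z$, we read $\E\partial_sM(z)$ as the derivative of $\theta\mapsto\E M(z+\theta)$ at $0$, and similarly for products.

\begin{lemma}\label{lem:der}
Let $(z,z')\in\R^\omega\times\R^\omega$ be a centered nondegenerate Gaussian vector whose covariance is entrywise within $O(\eta)$ of the identity. For nonempty tuples $s,t$,
\[
|\E\partial_sM(z)|+|\E\partial_s(M^2)(z)|\lesssim\omega^{-m(s)},\qquad
\big|\E[\partial_sM(z)\,\partial_tM(z')]\big|\lesssim\omega^{-m(s)-m(t)}.
\]
Moreover, $\P(M(z)=0)$ is negligible. The bounds do not depend on the least eigenvalue of the covariance.
\end{lemma}

\begin{proof}
We prove the bound on the product. Let $Z=(z,z')$ have covariance $G$ and distribution function $F$. Since $M(z)=\int_0^\infty(1-\one\{z\le u\one\})\,du$, the quantity to be bounded is, up to sign,
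\[
\int_0^\infty\!\!\int_0^\infty\partial_s\partial_tF(\theta)\,du\,du',\qquad\theta=(u\one,u'\one).
\]

\noindent\textbf{Step 1. Removing repeated indices.}
For a set $U$ of coordinates, let $F_U=\prod_{i\in U}\partial_iF$. Then
\[
F_U(\theta)=p_U(\theta_U)\,\P\big(\tilde Z\le\theta_{U^c}-G_{U^cU}G_{UU}^{-1}\theta_U\big),
\]
where $p_U$ is the density of $Z_U$ and $\tilde Z$ is centered Gaussian with the conditional covariance of $Z_{U^c}$ given $Z_U$. For $i\in U$, the chain rule gives
\[
\partial_iF_U=-(G_{UU}^{-1}\theta_U)_i\,F_U-\sum_{j\notin U}(G_{jU}G_{UU}^{-1})_i\,F_{U\cup\{j\}}.
\]
When $|U|$ is bounded, $G_{UU}^{-1}=I+O(\eta)$. Let $U_0$ be the set of coordinates that occur in $s$ and $t$, so that $|U_0|=m(s)+m(t)$. By iteration, $\partial_s\partial_tF$ is a linear combination of the $F_U$ over sets $U\supseteq U_0$ of bounded size, with coefficients at most $C(1+u+u')^C$. There are $O(\omega^j)$ such sets with $|U\setminus U_0|=j$.

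\smallskip\noindent\textbf{Step 2. Bounding $F_U$.}
The set $U$ meets both blocks of coordinates, so $F_U\le C\exp(-\max(u,u')^2/3)$. The region $\max(u,u')>\log q$ therefore contributes a negligible amount. It remains to show that $F_U\lesssim\omega^{-|U|}$ on the complement, where by symmetry $0\le u\le u'\le\log q$.

There, $p_U(\theta_U)\le Ce^{-|U|u^2/2}$. To bound the probability, keep only the coordinates of $\tilde Z$ in the first block. Their variances are $1+O(\eta)$, their correlations are at most $\eta_1=C\eta$, and their thresholds are $u+O(\eta\log q)$. Slepian's inequality states that, at fixed variances, a Gaussian distribution function increases with the correlations. We may thus replace the normalized coordinates by $\sqrt{1-\eta_1}\,\xi_j+\sqrt{\eta_1}\,\xi_0$. Separating the event $\xi_0<-\log q$, the probability is at most
\[
(1-\pi)^{\omega-|U|}+e^{-\log^2q/2},\qquad\pi=\P\big(\xi_1>u+C\sqrt\eta\log q\big).
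\]
The Mills ratio bound gives $e^{-u^2/2}\lesssim\pi$. Since $\pi^{|U|}(1-\pi)^{\omega-|U|}\le C\omega^{-|U|}$ for all $\pi\in[0,1]$, we get $F_U\lesssim\omega^{-|U|}$.

The same argument with one block bounds $\E\partial_sM$. For $M^2$, the integral carries an extra weight $2u$. The bound on $\P(M(z)=0)$ is the case $U=\emptyset$, $u=0$ of the last display.
\end{proof}

Write $a_s(G)=\E\partial_sM(z)$ for $z\sim N(0,G)$, including $a_\emptyset(G)=\E M(z)$. The Gaussian interpolation formula is $\frac{d}{d\rho}\E f(z)=\frac12\sum_{t,t'}\dot G_{tt'}\,\E\partial_t\partial_{t'}f(z)$. For covariances $G,G'$ as in Lemma~\ref{lem:der}, it gives
\begin{equation}\label{eq:lip}
|a_s(G)-a_s(G')|\lesssim\sum_{t,t'}|G_{tt'}-G'_{tt'}|\,\omega^{-m(s,t,t')},
\qquad
|a_s(G)-a_s(I)|\lesssim\eta\,\omega^{-m(s)}.
\end{equation}
In the same way, $\E M(z)^2=\E M(\xi)^2+\tO(\eta)$. For a constant tuple of length $\ell$, integration by parts and symmetry give
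\begin{equation}\label{eq:alpha}
a_{(1,\dots,1)}(I)=\E\big[\one\{\xi_1=M(\xi)>0\}\,\mathrm{He}_{\ell-1}(\xi_1)\big]=\alpha_\ell/\omega.
\end{equation}

\paragraph{Singular covariances.}
The covariances below can be singular, as they are for \eqref{eq:MP} when $\omega>q$. We therefore work with the smooth function $M_\tau(z)=\E M(z+\tau\xi)$. For $a_s$ and for the products in Lemma~\ref{lem:der}, this amounts to adding $\tau^2I$ to the covariance. No estimate depends on $\tau\le\eta$, and as $\tau\to0$ the feature vectors defined below converge, for each of the finitely many images, to those of $M$. We omit $\tau$ from the notation.

\section{Proof of Proposition \ref{prop:split}}

\subsection{One wide pooling layer}\label{app:wide}

\noindent\textbf{Step 1. The layers before pooling.}
Just before pooling, write $\Sigma_{st}(x,y)=\<v_s(x),v_t(y)\>$ and $\Theta_{st}(x,y)=\<\theta_s(x),\theta_t(y)\>$ for Euclidean vectors $v_s(x),\theta_s(x)$. For \eqref{eq:MP}, both vectors equal $x_{(s)}/\sqrt q$.

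Let $h(\rho)$ be the expectation of $\sigma(\xi)\sigma(\xi')$ for standard Gaussians of correlation $\rho$. Then $h\in C^3[-1,1]$, $h(0)=0$ and $h(1)=1$. A preliminary layer maps $(\Sigma,\Theta)$ to $(h(\Sigma),h(\Sigma)+h'(\Sigma)\Theta)$ entrywise, and then averages along diagonals. By induction, each of $\Sigma_{st}$ and $\Theta_{st}$ has the form
\[
\cK\Big(\big(\<x_{(s+a)},y_{(t+a)}\>/q\big)_{0\le a\le Cq}\Big),
\]
where $\cK(0)=0$ and the first two derivatives of $\cK$ are bounded as multilinear forms on $\ell^\infty$. This has two consequences, valid for both $v$ and $\theta$.

\begin{enumerate}
\item[(F1)] We have $|v_s|=1$ and $|\theta_s|^2=\vartheta$. Inner products between distinct positions of a good image, or between any two positions of a good pair, are $O(\eta)$.
\item[(F2)] Let $x^i$ be $x$ with pixel $i$ flipped. Let $N_i$ be the set of positions in a given window whose receptive field contains $i$. Then $|N_i|=O(q\omega/\bom)$, and $N_i$ is empty for all but $O(\bom)$ pixels. The flip changes $\<v_s(x),v_t(x)\>$ by $O(1/q)$, and only if $s$ or $t$ lies in $N_i$. The vectors $v_s(x)-v_s(x^i)$ vanish for $s\notin N_i$, and their Gram matrix has operator norm $O(1/q)$.
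\end{enumerate}

Only the last claim needs an argument. The diagonal entries of this Gram matrix are $O(1/q)$. For $s\ne t$, the bilinear form $\<x_{(s+a)},y_{(t+a)}\>$ has no term $x_iy_i$, so flipping pixel $i$ in $x$ and in $y$ has additive effects on it. The $(s,t)$ entry is therefore a second difference of $\cK$, of size $O(1/q^2)$. Each row has $O(q)$ nonzero entries.

\smallskip\noindent\textbf{Step 2. Definition of the splitting.}
Let $z_s=\<w,v_s(x)\>$ with $w$ standard Gaussian. The kernel $H$ is an average over windows, so it suffices to treat one window $W$. Its feature vector is the square-integrable function of $w$
\[
\Big(M(z_W),\ \sum_{s\in W}\partial_sM(z_W)\,\theta_s(x)\Big),
\]
whose squared norm is $O(\log q)$ for every $x$. Fix an integer $J$. Let $\phi(x)$ keep the chaoses of order at most $J$ in the first component, and at most $J-1$ in the second. The remaining chaoses define $H_\hi$.

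Let $G(x)=(\<v_s(x),v_t(x)\>)_{s,t\in W}$. The chaos of order $r$ of a function $f(w)$ is represented isometrically by the tensor $\E\nabla^rf/\sqrt{r!}$. So, up to constant factors, $\phi(x)$ is a bounded list of tensors
\begin{equation}\label{eq:T}
T(x)=\sum_{s\in W^r}a_s(G(x))\;v_{s_1}(x)\otimes\dots\otimes v_{s_r}(x),\qquad0\le r\le J,
\end{equation}
in some of which $v_{s_1}$ is replaced by $\theta_{s_1}$.

\smallskip\noindent\textbf{Step 3. Off-diagonal entries.}
Let $(x,y)$ be a good pair. Let $z,z'$ have covariances $G(x),G(y)$ and cross-covariance $\rho\,\Sigma(x,y)$, and set
\[
\kappa(\rho)=\E[M(z)M(z')]+\rho\sum_{s,t\in W}\Theta_{st}(x,y)\,\E[\partial_sM(z)\,\partial_tM(z')].
\]
By Mehler's formula, the contribution of the window to $H_\hi(x,y)$ is the remainder at $\rho=1$ of the Taylor expansion of $\kappa$ to order $J$ at $0$. Differentiating an expectation in $\rho$ applies the operator $\sum_{s,t}\Sigma_{st}(x,y)\,\partial_{z_s}\partial_{z'_t}$. By (F1), Lemma~\ref{lem:der} and \eqref{eq:sum}, $|\kappa^{(J+1)}|\lesssim\eta^{J+1}$ on $[0,1]$. For $J$ large, $|H_\hi(x,y)|\le q^{-K}$.

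\smallskip\noindent\textbf{Step 4. Diagonal entries.}
Let $x$ be good. For $r\ge1$, we use (F1) on the first factor of \eqref{eq:T} and bound the other inner products by one:
\[
|T(x)|^2\lesssim\sum_{s,t\in W^r}\omega^{-m(s)-m(t)}\big(\one_{s_1=t_1}+\eta\big)\lesssim1/\omega+\eta.
\]
For $r=0$, $T(x)=\E M(\xi)+\tO(\eta)$. The full feature vector has squared norm
\[
\E M(z)^2+\vartheta\,\P(M(z)>0)=\E M(\xi)^2+\vartheta+\tO(\eta).
\]
Subtracting, $H_\hi(x,x)=\Lambda+\tO(1/\omega+\eta)$. This proves (ii).

\smallskip\noindent\textbf{Step 5. Fluctuations of the low-order part.}
Suppose that $x$ and $x^i$ are good. By (F2), \eqref{eq:lip} and \eqref{eq:sum},
\begin{equation}\label{eq:flip}
|a_s(G(x))-a_s(G(x^i))|\lesssim q^{-1}\sum_{t\in N_i}\omega^{-m(s,t)}.
\end{equation}
Pass from $T(x)$ to $T(x^i)$ by changing first the coefficients, and then one tensor factor at a time. By \eqref{eq:flip}, the first change has norm $\lesssim|N_i|/(q\omega)\lesssim1/\bom$. Each of the others has the form $\sum_{t\in N_i}(v_t(x)-v_t(x^i))\otimes Y_t$ with $|Y_t|\lesssim1/\omega$, possibly with $\theta$ in place of $v$. By (F2), its squared norm is $\lesssim|N_i|/(q\omega^2)\lesssim1/(\omega\bom)$. Hence $|T(x)-T(x^i)|^2\lesssim1/(\omega\bom)$.

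The Hilbert-valued Burkholder inequality, applied to the martingale that reveals the pixels in turn, gives for $p\ge2$
\[
\|T-\E T\|_{L^p}^2\le C_p\sum_i\|T(x)-T(x^i)\|_{L^p}^2.
\]
Only $O(\bom)$ pixels contribute, so the right side is $\lesssim1/\omega$. This proves (i).\qed

\subsection{Stacked pooling layers}\label{app:stack}

\noindent\textbf{Step 1. A grading of the kernel.}
For $\rho\in[0,1]$, run the recursion \eqref{eq:rec} for two images $x,y$ after multiplying both first-layer kernels between $x$ and $y$ by $\rho$. The kernels within each image are left unchanged. If $y=x$, we treat the two arguments as separate copies. Call the result $H_\rho(x,y)$. We claim that
\[
H_\rho=\sum_{j\ge0}\rho^jH^{(j)},\qquad\text{with each $H^{(j)}$ positive semidefinite.}
\]
Suppose that $\Sigma_{st}=\<v_s(x),T_\rho v_t(y)\>$, where $T_\rho$ is diagonal in an orthonormal basis independent of $\rho$, with entries that are nonnegative integer powers of $\rho$. Suppose that $\Theta$ has a representation of the same kind. This holds in the first layer. By Mehler's formula, the expectations in \eqref{eq:rec} are inner products in $L^2(w)$ with the second quantization of $T_\rho$ inserted. That operator is diagonal in the Hermite basis, and its entries are again powers of $\rho$. Products, sums and averages of kernels correspond to tensor products and direct sums, which preserve the property. The claim follows by induction. Set $H_\lo=\sum_{j\le J}H^{(j)}$ and $H_\hi=H-H_\lo$.

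\smallskip\noindent\textbf{Step 2. Stability of the recursion.}
Let $g(t)=\E\Psi(\xi)\Psi(\xi')$, where $\xi,\xi'$ are standard Gaussian vectors with cross-covariance $tI_b$. This is a nonlinear power series with nonnegative coefficients. It satisfies $g(0)=0$, $g(1)=1$ and $g'(t)=\E\<\nabla\Psi(\xi),\nabla\Psi(\xi')\>$.

If all patches were exactly orthogonal, the recursion would give zero for distinct images and for distinct positions. For equal positions in two copies of one image, it would give $(\Sigma,\Theta)=(t_l,\vartheta_l)$ after $l$ layers, where
\[
t_0=\vartheta_0=\rho,\qquad t_l=g(t_{l-1}),\qquad\vartheta_l=t_l+g'(t_{l-1})\,\vartheta_{l-1}.
\]
We call these the ideal values.

Each expectation in \eqref{eq:rec} is the integral of a fixed function of polynomial growth against a Gaussian density, in dimension $2b$, or in dimension $b$ for a window paired with itself. It is therefore holomorphic in the covariance near any positive definite matrix. In particular, it is bounded and Lipschitz on a fixed complex neighborhood of $I_b$, respectively of the matrices $\big(\begin{smallmatrix}I&tI\\tI&I\end{smallmatrix}\big)$ with $0\le t\le1/2$. Convolutions do not increase entrywise errors. By induction on $l$, there is $C_*=C_*(\sigma,b)$ such that all entries at layer $l$ are within $C_*^{l+1}\eta(1+|\rho|)$ of their ideal values, as long as this quantity is small, in each of the following cases:
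\begin{itemize}
\item within one good image, with the ideal values of $\rho=1$;
\item between two copies of a good image, with $\rho=1/2$;
\item between the two images of a good pair, with $\rho$ complex.
\end{itemize}
In the last case the entries are holomorphic in $\rho$. Enlarging $C_*$, we also have $H(x,x)\le C_*^{L+1}$ for every $x$, because $\Psi$ is Lipschitz. Choose $c_0\le1/8$ so small that $\omega\le q^{c_0}$ implies $C_*^{L+1}\le q^{1/8}$ for large $q$.

\smallskip\noindent\textbf{Step 3. Conclusion.}
For a good pair, $H_\rho(x,y)$ is holomorphic and bounded by $1$ on $|\rho|\le q^{1/4}$. Cauchy's estimate gives $|H^{(j)}(x,y)|\le q^{-j/4}$, so $|H_\hi(x,y)|\le q^{-K}$ for $J$ large. At $\rho=1$ we have $\vartheta_L=\sum_{l\le L}A^l$, so $H(x,x)=\Lambda+\tO(q^{-3/8})$ for good $x$.

Now take $\rho=1/2$. The derivative $\partial_s\Psi(\xi)$ vanishes unless $\xi_s$ is the largest coordinate, an event of probability $1/b$. By Cauchy--Schwarz,
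\[
g'(0)=\sum_s\big(\E\partial_s\Psi(\xi)\big)^2\le A/b.
\]
On $[0,1/2]$ we thus have $g(t)/t\le g'(t)\le(A/b)(1+Ct)$. We also have $g(t)\le2g(1/2)\,t$ with $2g(1/2)<1$, so $\sum_lt_l=O(1)$. Put $B_l=\prod_{j<l}(A/b)(1+Ct_j)=O((A/b)^l)$. Induction gives $t_l\le B_l$ and $\vartheta_l\le(l+1)B_l$. For good $x$, therefore,
\[
H_\lo(x,x)\le2^JH_{1/2}(x,x)\lesssim(L+1)\,b^{-L}+q^{-3/8}\lesssim1/\omega.
\]
This gives (i) and the diagonal estimate in (ii).\qed

\section{Generalization error of KRR}\label{app:KRR}

Take $K$ large in terms of $\delta$ in Proposition~\ref{prop:split}, and let $\Sop^\lo_\gamma$ be the shrinkage operator of $H_\lo$. By (ii), the integral operator of $H_\hi$ has Hilbert--Schmidt norm at most $2q^{-K}$. The resolvent identity then gives
\begin{equation}\label{eq:res}
\|\Sop_\gamma-\Sop_\gamma^\lo\|_{\rm op}\le2q^{-K}/\gamma\le1/q\qquad\text{for }\gamma\ge q^{-2/\delta}.
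\end{equation}
Let $V=\E[\phi\otimes\phi]$. Since $V\succeq\E\phi\otimes\E\phi$,
\begin{equation}\label{eq:lev}
|(V+\gamma)^{-1/2}\phi(x)|^2\le2+2|\phi(x)-\E\phi|^2/\gamma.
\end{equation}

\begin{lemma}\label{lem:KRR}
Let $\lambda'\ge q^\nu/\omega$ for a fixed $\nu>0$. Let $\mathbf E$ be a symmetric matrix depending on $x_1,\dots,x_n$, with $\|\mathbf E\|_{\rm op}\le q^{-c}\lambda'$ with probability $1-o(1)$. Put $\beta=(\mathbf H_\lo+\lambda'I+\mathbf E)^{-1}\mathbf y$ and $\hat f=\sum_i\beta_iH(x_i,\cdot)$. Then the conclusion of Theorem~\ref{thm:shrink} holds for $\hat f-\Sop_{\lambda'/n}f_\star$.
\end{lemma}

\begin{proof}
Let $\gamma=\lambda'/n\ge q^{-2/\delta}$ and $B=\|f_\star\|_{L^2}^2+\sigma_\varepsilon^2$. Note that $\E|\mathbf y|^2\le nB$.

\smallskip\noindent\textbf{Step 1. The empirical covariance.}
By (i) and Markov's inequality, $|\phi-\E\phi|^2\le q^{\nu/2}/\omega$ outside an event of negligible probability. Set $\phi$ to zero on that event. With high probability this does not change the training features. It changes $V$, $\Sop_\gamma^\lo$ and the map $a\mapsto\<a,\phi\>$ by negligible amounts in operator norm. By \eqref{eq:lev} and $n\ge q^\delta$, we may therefore assume that $|(V+\gamma)^{-1/2}\phi|^2\le nq^{-c}$ everywhere.

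We use the following consequence of the intrinsic-dimension Bernstein inequality \cite[Chapter 7]{Tro15}. If $X_i$ are i.i.d.\ vectors with $|X_i|^2\le R\le n$ and $\E X_i\otimes X_i\preceq I$, then $n^{-1}\sum_iX_i\otimes X_i$ is within $1/2$ of its mean in operator norm, except with probability $Cne^{-cn/R}$. With $\hat V=n^{-1}\sum_i\phi(x_i)\otimes\phi(x_i)$, we obtain
\[
\hat V+\gamma\succeq(V+\gamma)/2
\]
with high probability. Let $\cA$ be the event on which this holds, no training feature was changed, $\|\mathbf E\|_{\rm op}\le q^{-c}\lambda'$, and $\sum_i\|H_\hi(x_i,\cdot)\|_{L^2}^2\le q^{-K}$. By (ii) and Markov's inequality, $\P(\cA)=1-o(1)$.

\smallskip\noindent\textbf{Step 2. Ridge regression with the low-order features.}
For $\mathbf e\in\R^n$, let $\hat a(\mathbf e)=(\hat V+\gamma)^{-1}n^{-1}\sum_ie_i\phi(x_i)$. Let $a=(V+\gamma)^{-1}\E[f_\star\phi]$, so that $\<a,\phi\>=\Sop^\lo_\gamma f_\star$. The vector
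\[
(\hat V+\gamma)(\hat a(\mathbf y)-a)=\frac1n\sum_i\big(y_i-\<a,\phi(x_i)\>\big)\phi(x_i)-\gamma a
\]
is an average of independent centered vectors, and $\E(y_i-\<a,\phi(x_i)\>)^2\le B$. After multiplication by $(V+\gamma)^{-1/2}$, its mean squared norm is at most $q^{-c}B$. Hence
\[
\E\big[\one_\cA\|\<\hat a(\mathbf y)-a,\phi\>\|_{L^2}^2\big]\le4q^{-c}B.
\]

\smallskip\noindent\textbf{Step 3. The remaining terms.}
On $\cA$ we have $|\beta|\le2|\mathbf y|/\lambda'$ and $\beta=(\mathbf H_\lo+\lambda'I)^{-1}(\mathbf y-\mathbf E\beta)$. Thus
\[
\hat f=\<\hat a(\mathbf y),\phi\>-\<\hat a(\mathbf E\beta),\phi\>+\sum_i\beta_iH_\hi(x_i,\cdot).
\]
For every $\mathbf e$, $|(\hat V+\gamma)^{1/2}\hat a(\mathbf e)|^2\le|\mathbf e|^2/n$. So the second term has squared $L^2$ norm at most $8q^{-2c}|\mathbf y|^2/n$. The third has squared norm at most $4q^{-K}d^2|\mathbf y|^2$. Taking expectations and using \eqref{eq:res} finishes the proof.
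\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shrink}]
Apply Lemma~\ref{lem:KRR} with $\lambda'=\lambda+\Lambda\ge1\ge q^\delta/\omega$ and $\mathbf E=\mathbf H_\hi-\Lambda I$. By (ii) and a union bound, $\|\mathbf E\|_{\rm op}\le q^{-c}+nq^{-K}$ with high probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
By \eqref{eq:lev} and (i), for $\gamma\ge1/n$,
\[
\sum_a\<f_a,\Sop^\lo_\gamma f_a\>\le\Tr\Sop_\gamma^\lo=\E|(V+\gamma)^{-1/2}\phi|^2\le2+(\log q)^Cn/\omega.
\]
The inequality follows from \eqref{eq:res}. Since $0\preceq\Sop_\gamma\preceq I$, we have $\|\Sop_\gamma f_a\|_{L^2}^2\le\<f_a,\Sop_\gamma f_a\>$. Under the stated condition on $n$, Theorem~\ref{thm:shrink} then shows that the squared norm of the KRR estimator, averaged over the targets, is $o_\P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}]
Let $\gamma=(\lambda+\Lambda)/n$, and let $e_S$ be the difference bounded in Proposition~\ref{prop:eig}. Under the first hypothesis, $\|\sum_Sc_Se_S\|_{L^2}\lesssim q^{-\delta/20}$. Under the second, the mean of $\|\sum_Sc_Se_S\|_{L^2}^2$ over the signs is $\sum_Sc_S^2\|e_S\|_{L^2}^2\lesssim q^{-\delta/2}$. In both cases, Theorem~\ref{thm:shrink} gives
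\[
f_\star-\hat f_\lambda=\sum_Sc_S\frac{\gamma}{\mu_S+\gamma}\psi_S+o_\P(1)\quad\text{in }L^2,
\]
and the $\psi_S$ are orthonormal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fix}]
Apply Lemma~\ref{lem:KRR} with $\lambda'=\lambda$ and with $\mathbf E$ the off-diagonal part of $\mathbf H_\hi$, whose norm is at most $nq^{-K}$ with high probability. Then repeat the previous proof with $\gamma=\lambda/n$.
\end{proof}

\section{Proof of Proposition \ref{prop:eig}}

By \eqref{eq:res}, it suffices to treat $\Sop^\lo_\gamma$, and we may take $J\ge\ell$. Let $\D$ be the space of polynomials of degree at most $J$ in $w=(w_0,\dots,w_{q-1})$, with inner product $\E[pp'+\<\nabla p,\nabla p'\>]$. On the chaos of order $j$, this is $j+1$ times the $L^2$ inner product. Let $\proj_{\le J}$ be the projection on the chaoses of order at most $J$. Then $H_\lo(x,y)=\avg_k\<\phi_k(x),\phi_k(y)\>_\D$, where $\phi_k(x)=\proj_{\le J}M_k(x;\cdot)$.

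Equip families $(p_k)$ in $\D$ with the squared norm $\avg_k\|p_k\|_\D^2$, and let $\Phi$ map such a family to the function $\avg_k\<p_k,\phi_k(x)\>_\D$. The operator of $H_\lo$ is $\Phi\Phi^*$. We identify $p\in\D$ with the constant family. If $f$ is translation invariant, then $\Phi^*f=\E_x[f\phi_k]$ for any $k$. We fix one window $W$ and write $\phi$ for its feature vector.

For $S=\{u_1,\dots,u_\ell\}$, define
\[
p_S=\sum_{t=0}^{r(S)-1}\prod_{a\le\ell}w_{t+u_a},\qquad e=\frac{p_S}{\sqrt{(\ell+1)r(S)}},\qquad\bar\mu=\frac1{dq^{\ell-1}},\qquad\zeta=q^{-1/2}+\omega^{-1/2}.
\]
Then $\|e\|_\D=1$. We show that, after small corrections by constants, $(e,\psi_S)$ is an approximate pair of singular vectors of $\Phi$ with singular value $\sqrt{\mu_S}$.

Call $s\in W^\ell$ \emph{resonant} if $s_a-s_{a'}\equiv\pm(u_a-u_{a'})$ modulo $d$ for some $a\ne a'$. Such a relation ties two distinct entries of $s$, so for each $t$,
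\begin{equation}\label{eq:reson}
\sum_{s\text{ resonant}}\omega^{-m(s)}=O(\omega^{-1}),\qquad\sum_{s\text{ resonant}}\omega^{-m(s,t)}=O(\omega^{-2}).
\end{equation}

\begin{lemma}\label{lem:adj}
There is a constant $\beta$ with $|\beta|\lesssim\zeta$ and $\|\Phi^*(\psi_S-\beta)-\sqrt{\mu_S}\,e\|_\D\lesssim\zeta\sqrt{\bar\mu}$.
\end{lemma}

\begin{proof}
\textbf{Step 1. From Fourier coefficients to derivatives.}
Put $w_j=0$ when $j\notin\{0,\dots,q-1\}$ modulo $d$. For $r\le\ell+2$,
\[
\partial_{x_{i_1}}\cdots\partial_{x_{i_r}}\phi=q^{-r/2}\sum_{s\in W^r}\proj_{\le J}\big[w_{i_1-s_1}\cdots w_{i_r-s_r}\,Q_s\big],
\]
where, with $J'=J+\ell+2$ and colons denoting Wick products,
\[
Q_s=\proj_{\le J'}\partial_sM(z)=\sum_{j\le J'}\frac1{j!}\sum_{t\in W^j}a_{(s,t)}(G(x))\;{:}z_{t_1}\cdots z_{t_j}{:}\,.
\]
At good points, $\|Q_s\|\lesssim\omega^{-m(s)}$. Only $s_1\in N_{i_1}$ contributes, so a derivative of order $r\ge1$ has norm $\lesssim q^{1-r/2}/\bom$.

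For a smooth function $f$ on $[-1,1]^\ell$, the average of $x_1\cdots x_\ell f$ over the vertices equals the average of $\partial_1\cdots\partial_\ell f$ over the solid cube. By the trapezoidal rule, the latter differs from the average of $\partial_1\cdots\partial_\ell f$ over the vertices by at most $\sum_a\sup\|\partial_a^2\partial_1\cdots\partial_\ell f\|$.

Apply this to each monomial of $\psi_S$, conditionally on the other pixels, whenever the resulting cube consists of good points. The remaining configurations contribute negligibly, since $\phi$ is bounded everywhere and its derivatives are bounded at good points. Only $O(\bom)$ monomials contribute, so the total error is
\[
\lesssim d^{-1/2}\,\bom\cdot q^{-\ell/2}/\bom=q^{-1/2}\sqrt{\bar\mu}.
\]
Up to this error,
\begin{equation}\label{eq:adj}
\Phi^*\psi_S=\frac1{\sqrt{dq^\ell}}\sum_{s\in W^\ell}\proj_{\le J}\big[R_s\bar Q_s\big],\qquad
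R_s=\sum_{k\in\Z_d}\prod_{a\le\ell}w_{k+u_a-s_a},\qquad\bar Q_s=\E_x[\one_{\rm good}Q_s].
\end{equation}
We now evaluate the sum in \eqref{eq:adj} to precision $\tO(\zeta\sqrt q)$.

\smallskip\noindent\textbf{Step 2. Replacing $\bar Q_s$ by a constant.}
The polynomial $R_s$ has at most $q$ terms, each independent of all but $\ell^2$ of them. So $\Var R_s=O(q)$ and $\E R_s=O(q)$, and the mean vanishes unless $s$ is resonant. By \eqref{eq:reson},
\[
\sum_s\omega^{-m(s)}\|R_s\|\lesssim\sqrt q+q/\omega.
\]
Next, for $j\ge1$ and independent images $x,y$,
\[
\big\|\E_x\,{:}z_{t_1}\cdots z_{t_j}{:}\,\big\|^2\le C\,\E_{x,y}\prod_{a\le j}\<v_{t_a}(x),v_{t_a}(y)\>\le C/q.
\]
Indeed, the expectation vanishes for $j=1$, and for $j\ge2$ we apply Cauchy--Schwarz to two of the factors. Together with \eqref{eq:lip}, this gives
\begin{equation}\label{eq:Qbar}
\|\bar Q_s-a_s(I)\|\lesssim q^{-1/2}\omega^{-m(s)},
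\end{equation}
including for $s=\emptyset$. Replacing $\bar Q_s$ by $a_s(I)$ in the sum thus costs $\tO(1+\sqrt q/\omega)$.

\smallskip\noindent\textbf{Step 3. The three kinds of tuples.}
If $s$ is constant, then $R_s=p_S$. By \eqref{eq:alpha}, these tuples contribute $\alpha_\ell p_S$.

By \eqref{eq:reson}, the resonant tuples contribute a constant $b_0=\tO(q/\omega)$ plus a polynomial of norm $\tO(\sqrt q/\omega)$.

The other tuples contribute $\sum_IC_I\,w_{I_1}\cdots w_{I_\ell}$, where $I$ has distinct entries and $C_I$ sums $a_s(I_\omega)$ over at most $\omega$ tuples of the form $s_a=k+u_a-I_a$. Here $I_\omega$ is the identity matrix. These tuples have a common value $m=m(s)\ge2$, so $|C_I|\lesssim\omega^{1-m}$. The index $I$ is determined by $I_1$ and the differences $s_a-s_1$, so $O(q\omega^{m-1})$ indices correspond to a given $m$. Each monomial occurs at most $\ell!$ times. The squared norm of this contribution is therefore $\lesssim q/\omega$.

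Altogether,
\[
\Phi^*\psi_S=\sqrt{\mu_S}\,e+b_0/\sqrt{dq^\ell}+\tO(\zeta\sqrt{\bar\mu}).
\]
By \eqref{eq:Qbar}, $\Phi^*1=\E M(\xi)+\tO(q^{-1/2})$, and $\E M(\xi)\to\infty$. Take $\beta=b_0/(\E M(\xi)\sqrt{dq^\ell})$. Then $|\beta|\lesssim1/\omega$ and $|\beta|q^{-1/2}\lesssim\sqrt{\bar\mu}/\omega$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dir}
Let $\zeta'=\zeta\sqrt{q/r(S)}$. There is a constant $\beta'$ with $|\beta'|\lesssim\zeta'$ and
\[
\|\Phi(e-\beta')-\sqrt{\mu_S}\,\psi_S\|_{L^2}\lesssim\zeta'\sqrt{\bar\mu}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Decomposition.}
We have $\<p_S,\phi(x)\>_\D=(\ell+1)F(x)$, where integration by parts in $w$ gives
\[
F(x)=\sum_{s\in W^\ell}a_s(G(x))\,X_s(x),\qquad X_s(x)=q^{-\ell/2}\sum_{t=0}^{r(S)-1}\prod_{a\le\ell}x_{s_a+u_a+t}.
\]
As for $R_s$, the norm $\|X_s\|_{L^2}$ is $O(q^{(1-\ell)/2})$ for nonresonant $s$, and $O(q^{1-\ell/2})$ for all $s$. Write $F=F_0+F_1+F_2$, with
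\[
F_0=\sum_{m(s)=1}a_s(I)X_s,\qquad F_1=\sum_{m(s)\ge2}a_s(I)X_s,\qquad F_2=\sum_s\big(a_s(G(x))-a_s(I)\big)X_s.
\]
Each position lies in exactly $\omega/\Delta$ windows. By \eqref{eq:alpha}, the average of $F_0$ over windows is $\alpha_\ell\,r(S)\,\psi_S/\sqrt{dq^\ell}$. Its contribution to $\Phi e$ is exactly $\sqrt{\mu_S}\,\psi_S$. We claim that
\begin{equation}\label{eq:var}
\Var F_1+\Var F_2\lesssim\zeta^2q^{2-\ell}/\bom.
\end{equation}

\smallskip\noindent\textbf{Step 2. The term $F_1$.}
Group the tuples by their shape $(s_a-s_1)_{a\le\ell}$. A shape with $m$ distinct entries contributes
\[
q^{-\ell/2}\sum_jc_j\prod_{a\le\ell}x_{j+s_a-s_1+u_a},
\]
where $j=s_1+t$ takes $O(\bom)$ values and $|c_j|\lesssim\min(q,\omega)\,\omega^{-m}=(q/\bom)\,\omega^{1-m}$. Each monomial is independent of all but $\ell^2$ of them, so the variance of this contribution is $\lesssim(q^{2-\ell}/\bom)\,\omega^{2-2m}$.

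There are $O(\omega^{m-1})$ nonresonant shapes. Their monomials have $\ell$ distinct variables, and each monomial arises at most $\ell!$ times. So their variances add, up to a constant factor, to $\lesssim(q^{2-\ell}/\bom)/\omega$. There are $O(\omega^{m-2})$ resonant shapes, and for these the triangle inequality gives a variance $\lesssim(q^{2-\ell}/\bom)/\omega^2$.

\smallskip\noindent\textbf{Step 3. The term $F_2$.}
The function $F_2=F-F_0-F_1$ is polynomially bounded everywhere. Flipping pixel $i$ changes $X_s$ by $O(q^{-\ell/2})$, and only if some entry of $s$ lies in $N_i$. By \eqref{eq:lip}, \eqref{eq:flip} and \eqref{eq:reson},
\[
\|F_2(x)-F_2(x^i)\|_{L^2}\lesssim\eta\,q^{-\ell/2}\,\frac q{\bom}+\frac1q\sum_{t\in N_i}\sum_s\omega^{-m(s,t)}\|X_s\|_{L^2}\lesssim\frac{q^{1-\ell/2}}{\bom}\Big(q^{-1/2}+\frac1\omega\Big).
\]
The Efron--Stein inequality, summed over $O(\bom)$ pixels, completes the proof of \eqref{eq:var}.

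\smallskip\noindent\textbf{Step 4. Averaging over windows and removing the mean.}
The pixels seen by one window meet those seen by a fraction $O(\bom/d)$ of the windows. Averaging therefore multiplies variances by $O(\bom/d)$, and
\[
\Var\big(\Phi e-\sqrt{\mu_S}\,\psi_S\big)\lesssim\frac{\zeta^2q^{2-\ell}}{d\,r(S)}=\zeta'^2\bar\mu.
\]
Also $|\E F|\lesssim\sum_s\omega^{-m(s)}\|X_s\|_{L^2}\lesssim\zeta q^{1-\ell/2}$, so $|\E\Phi e|\lesssim\zeta'q^{(1-\ell)/2}$.

The function $\Phi1$ is the average of $a_\emptyset(G(x))$ over windows, and its mean is at least $1$. By \eqref{eq:flip} and the Efron--Stein inequality, $\Var a_\emptyset(G(x))\lesssim1/\bom$, so $\Var\Phi1\lesssim1/d$. Take $\beta'=\E\Phi e/\E\Phi1$. Subtracting $\beta'\Phi1$ removes the mean and adds an error $\lesssim|\beta'|/\sqrt d\lesssim\zeta'\sqrt{\bar\mu}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eig}]
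Write $\mu=\mu_S$ and $\psi=\psi_S$. We have $\bar\mu\lesssim\mu q/r(S)$, and $\zeta q/r(S)\le2q^{-\delta/4}$ because $S$ is interior. With $e'=e-\beta'$ and $\psi'=\psi-\beta$, Lemmas~\ref{lem:adj} and \ref{lem:dir} give
\begin{equation}\label{eq:pair}
\|e'-e\|+\|\psi'-\psi\|\lesssim q^{-\delta/4},\qquad
\|\Phi e'-\sqrt\mu\,\psi\|+\|\Phi^*\psi'-\sqrt\mu\,e\|\lesssim q^{-\delta/4}\sqrt\mu.
\end{equation}

The minimizer $p_*$ of $\mathcal L(p)=\|\psi-\Phi p\|^2+\gamma\|p\|^2$ satisfies $\Phi p_*=\Sop^\lo_\gamma\psi$, and $\mathcal L(p)-\mathcal L(p_*)\ge\|\Phi(p-p_*)\|^2$. For every $f\in L^2$, expanding the squares shows that
\[
\mathcal L(p)-\Big(2\<f,\psi\>-\|f\|^2-\gamma^{-1}\|\Phi^*f\|^2\Big)=\|\psi-\Phi p-f\|^2+\gamma^{-1}\|\gamma p-\Phi^*f\|^2.
\]
The right side is nonnegative at $p_*$. Hence, for all $p$ and $f$,
\[
\|\Phi p-\Sop^\lo_\gamma\psi\|^2\le\|\psi-\Phi p-f\|^2+\gamma^{-1}\|\gamma p-\Phi^*f\|^2.
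\]
Choose $p=\frac{\sqrt\mu}{\mu+\gamma}e'$ and $f=\frac\gamma{\mu+\gamma}\psi'$. By \eqref{eq:pair} and $\sqrt{\mu\gamma}\le\mu+\gamma$, both terms on the right are $\lesssim q^{-\delta/2}$. By \eqref{eq:pair} again, $\|\Phi p-\frac\mu{\mu+\gamma}\psi\|\lesssim q^{-\delta/4}$, and the proposition follows.
\end{proof}

\end{document}
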